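# On Group Sparse Coding over a Finite Alphabet, Proof of the Quantized Block ACS Theorem

Claude

*Autonomous unpublished manuscript*

## 1. Quantized Block ACS Theorem

Let $A=[A_1,\dots,A_K]$ be a dictionary with blocks $A_i\in\mathbb R^{n\times\alpha}$, and let $\mathbf a\in\mathbb R^{K\alpha\times\beta}$ be a code made of $K$ blocks of size $\alpha\times\beta$. The code is *$s$-block-sparse* if at most $s$ blocks are nonzero, where $1\le s<K$. An *alphabet* is a finite set $\mathcal T$ of $q\ge2$ nonzero reals. A *$\mathcal T$-code* has exactly $s$ nonzero blocks, and their entries all lie in $\mathcal T$. For example, $[1,-1,0,0,-1,-1,0,0]^T$ is a $\{\pm1\}$-code with $\alpha=2$, $\beta=1$, $K=4$, $s=2$.

We assume the block $2s$-RIP [1] with a constant $\delta<1$:
$$(1-\delta)\|x\|^2\le\|Ax\|^2\le(1+\delta)\|x\|^2$$
for all $x\in\mathbb R^{K\alpha}$ with at most $2s$ nonzero blocks. Up to rescaling $A$, this says that the columns of any $2s$ or fewer blocks are linearly independent.

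The block ACS theorem of Kong and Lucey [2] states that if $B\in\mathbb R^{n\times K\alpha}$ gives an $s$-block-sparse representation of every $A\mathbf a$ with $\mathbf a$ $s$-block-sparse, then
$$A=B(P_\pi\otimes I_\alpha)D, \tag{1}$$
with $P_\pi$ a permutation matrix and $D$ block diagonal. Their proof uses only codes on a finite grid, which Ramsey theory supplies after $K$ is known. The values of $\beta$ and $\delta$ play no part in it. Can the grid be fixed once, for dictionaries of all sizes? If not, how many blocks can a given grid identify?

Say that $\mathcal T$ *identifies* $A$ if (1) holds for every $B$ with the following property: for each $\mathcal T$-code $\mathbf a$ there is a real $s$-block-sparse $\mathbf b$ with $A\mathbf a=B\mathbf b$. For given $s,\alpha,\beta$, let $K^*(\mathcal T)$ be the least $K>s$ for which $\mathcal T$ fails to identify some dictionary with $K$ blocks, for some $n$ and some $\delta<1$. Put $K^*(\mathcal T)=\infty$ if there is no such $K$.

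*The quantized block ACS theorem:* Let $h=\lceil\alpha/2\rceil$.

**(a)** Every alphabet satisfies
$$K^*(\mathcal T)\ge\frac{q^{\beta h}}{3(s+1)}-1 .$$

**(b)** If $\alpha\ge2s\beta$, every alphabet satisfies
$$K^*(\mathcal T)\le s\,q^{\beta(h+s\beta)}+1 .$$

**(c)** Every alphabet has $K^*(\mathcal T)<\infty$ if $\alpha\ge2$ and $3\beta\le s(\alpha-1)+2$, or if $\alpha=1$ and $8\beta\le s+2$.

**(d)** Given $\alpha,\beta$ and $\varepsilon>0$, for every sufficiently large $s$ there is a constant $C$ such that, for all $q$,
$$K^*(\{1,\dots,q\})\le C\,q^{\alpha\beta+\varepsilon}.$$

**(e)** If $2\beta>s\alpha$ and $q\ge2^{s+2}$, then $K^*(\mathcal T)=\infty$.

**(f)** If the absolute values of the letters lie within a factor 2 of each other and $q^\beta\ge5000\,s^3/(1-\delta)^2$, then $\mathcal T$ identifies every dictionary with RIP constant $\delta$, whatever $K$ is.

In the basic case $\beta=1$, part (c) answers the first question for all $\alpha\ge2$ and all $s$: **no finite set of real numbers works for all $K$.** The failure is severe. The proof gives arbitrarily large dictionaries whose samples are all explained by at most $K^{2/(s(\alpha-1)+1)}$ rival blocks. The counterexamples in (b), (c) and (d) also work when $0$ is admitted as a letter.

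Parts (a) and (b) give a square-root law. For fixed $s,\beta,q$ and growing $\alpha$,
$$K^*(\mathcal T)=\Theta\big(q^{\alpha\beta/2}\big),$$
the square root of the number of possible code blocks, whichever letters are used. Sign vectors, for instance, identify $\Theta_s(2^{\alpha/2})$ blocks and no more.

Both $\beta$ and $\delta$ now matter. An alphabet that works for all $K$ exists if $\beta>s\alpha/2$, and none exists if $\beta\le s\alpha/8$. For $s=1$, one exists exactly when $2\beta>\alpha$. By (f), the counterexamples for $\mathcal T\subset[1,2]$ must have $\delta$ close to 1 when $q$ is large.

The case $\alpha=\beta=1$ is the ACS theorem of Hillar and Sommer, first proved by Ramsey theory [3]. Pigeonhole proofs followed [4, 5], and the criterion in [5] asks for more than $(s-1)\binom Ks$ codes in general position on each support used. For $s\ge2$ the grid $\mathcal T^s$ lies on $q^2$ hyperplanes through the origin, so that criterion requires $q^2>\binom Ks$. Part (a), which uses all supports, needs only $q>3(s+1)(K+1)$. By (d), the exponent 1 of $K$ cannot be lowered as $s\to\infty$, and by (c) no fixed alphabet works once $s\ge6$. Behr and Munk [6] study finite alphabets in a different model, where the rival codes must also use the alphabet.

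Three things are not settled here: the cases $\alpha=\beta=1$ with $2\le s\le5$, the exact threshold for $\beta$ when $s\ge2$, and the exact exponent of $q$ outside the two limits above.

## 2. Proof of Quantized Block ACS Theorem

Write $[K]=\{1,\dots,K\}$, write $\langle X\rangle$ for the column space of a matrix $X$, and write $A_I$ for the matrix formed by the blocks indexed by $I$. A *support* is an $s$-element subset $S$ of $[K]$. The *samples* are the matrices $A_St$ with $t\in\mathcal T^{s\alpha\times\beta}$. A subspace *contains* a sample if it contains its columns.

Let us begin with $s=1$, where both mechanisms are easy to see. Take $A_i=(1,i)^T\otimes I_\alpha$ and suppose $\alpha\ge2\beta$. The sample $A_it$ lies in $\mathbb R^2\otimes\langle t\rangle$, which has dimension at most $\alpha$ and does not depend on $i$. So $q^{\alpha\beta}$ rival blocks explain all samples, however large $K$ is.

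In the other direction, any two blocks of $A$ are independent. A subspace of dimension $\alpha$ therefore meets at most one $\langle A_i\rangle$ in more than half its dimension. By Lemma 1 below, a wrong rival block explains a fraction at most $q^{-\beta}$ of the samples of one block, and at most $q^{-\beta h}$ of the samples of each other block. When these fractions add up to less than 1, $K$ rival blocks suffice only if none of them is wrong.

Two propositions extend these arguments to general $s$. Call a subspace *false* if it has dimension at most $s\alpha$ and is not of the form $\langle A_S\rangle$ for a support $S$. Given a nonempty set $\mathcal G\subseteq\mathcal T^{s\alpha\times\beta}$, define the *load* of a subspace $W$ by
$$\ell(W)=\frac1{|\mathcal G|}\,\#\{(S,t):\ t\in\mathcal G,\ \langle A_St\rangle\subseteq W\}.$$

*Proposition 1:* If every false subspace has load less than 1, then $\mathcal T$ identifies $A$.

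The counting in the proof follows [4, Theorem 2], and the second half reproves the main proposition of [2].

*Proof.* The space $\langle A_S\rangle$ contains every sample with support $S$. It contains no sample with another support $S'$, because the blocks in $S\cup S'$ are independent and the letters are nonzero. Its load is therefore 1.

Let $B$ represent all samples. The $\binom Ks$ spaces $\langle B_R\rangle$ with $|R|=s$ cover the samples, so their loads sum to at least $\binom Ks$. Each load is at most 1, so none of these spaces is false. Hence $\langle B_R\rangle=\langle A_{\iota(R)}\rangle$ for some map $\iota$ on supports. The samples of every support are covered, so $\iota$ is onto and hence bijective.

Each $B_j$ has rank $\alpha$, since $\dim\langle B_R\rangle=s\alpha$. Independence gives $\langle A_I\rangle\cap\langle A_{I'}\rangle=\langle A_{I\cap I'}\rangle$ whenever $|I|,|I'|\le s$. Therefore
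$$\langle B_j\rangle\subseteq\langle A_{I_j}\rangle,\qquad I_j=\bigcap_{R\ni j}\iota(R),$$
and $I_j$ is nonempty. It lies in $\binom{K-1}{s-1}$ distinct supports. Since $s<K$, fewer supports than this contain any given pair of indices. Thus $I_j=\{\sigma(j)\}$ for some $\sigma(j)$, and $\langle B_j\rangle=\langle A_{\sigma(j)}\rangle$.

It follows that $\iota(R)=\sigma(R)$ for all $R$, so $\sigma$ is onto. With $\pi=\sigma^{-1}$ we get $A_i=B_{\pi(i)}D_i$ for invertible matrices $D_i$, which is (1). ∎

The second proposition builds dictionaries from a discrete part and a few generic rows. The generic rows repair the linear dependencies of the discrete part. A rival can absorb those rows without increasing its number of blocks.

*Proposition 2:* Let $\Gamma\subset\mathbb R$ be finite and nonempty, let $0\le c\le s\alpha$ and $d>2s\alpha$ be integers, and put
$$\Lambda=\Big\{\sum_{j=1}^{s\alpha}t_j\gamma_j:\ t_j\in\mathcal T,\ \gamma_j\in\Gamma\Big\},\qquad y=\frac{(c+1)(d-2s\alpha)}{2s-1}.$$
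Suppose that $\mathcal V_1,\dots,\mathcal V_{s\alpha-c}\subset\mathbb R^d$ are finite sets such that every $Y\in\Lambda^{d\times\beta}$ has its columns in the span of one vector from each $\mathcal V_j$. Divide these sets into $s$ groups of at most $\alpha$ sets, and let $N$ be the sum, over the groups, of the product of the sizes of their sets. If
$$\max(N+1,2s)\le K\le4^{-\alpha-1}|\Gamma|^y,$$
then there is a dictionary with $K$ blocks and $\delta<1$ whose samples all have $s$-block-sparse representations in a dictionary with $N$ blocks. In particular, $K^*(\mathcal T)\le K$.

*Proof.* We use random choice with deletion, as in constructions of subspace-evasive sets [7]. Draw $2K$ matrices $G_i$ independently and uniformly from $\Gamma^{d\times\alpha}$. Call a set $I$ of $2s$ indices *bad* if $\dim\ker G_I>c$.

If $I$ is bad, some $c+1$ columns of $G_I$ each lie in the span of the preceding columns. By Lemma 1, a given column does so with conditional probability at most $|\Gamma|^{-(d-2s\alpha)}$. The expected number of bad sets is thus at most
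$$(2K)^{2s}\,2^{2s\alpha}\,|\Gamma|^{-(2s-1)y}\le K .$$
Fix an outcome with at most $K$ bad sets, delete one index from each, and keep $K$ of the remaining indices.

Now set
$$A_i=\begin{bmatrix}G_i\\ \Theta_i\end{bmatrix},\qquad \Theta_i\in\mathbb R^{c\times\alpha}.$$
For almost every choice of the $\Theta_i$, each $\Theta_I$ with $|I|=2s$ is injective on $\ker G_I$, since that kernel has dimension at most $c$. Any $2s$ blocks of $A$ are then independent.

A rival block has $\alpha$ columns, so the $s$ groups leave exactly $c$ columns unused in total. Assign the last $c$ coordinate vectors of $\mathbb R^{d+c}$ to these places. For each group, and each choice of one vector from every set in it, form a block from the chosen vectors, extended by zeros, and the coordinate vectors assigned to the group. This gives $N$ blocks.

The top $d$ rows of any sample form a matrix in $\Lambda^{d\times\beta}$. One block from each group therefore represents the sample. After adding $K-N$ zero blocks we have a dictionary $B$ for which (1) is impossible. ∎

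We need four lemmas. The first is Odlyzko's observation [8].

*Lemma 1:* Let $x$ be uniform on $\Gamma^m$, where $\Gamma\subset\mathbb R$ is finite. A subspace of codimension $r$ contains $x$ with probability at most $|\Gamma|^{-r}$.

*Proof.* On the subspace, some $m-r$ coordinates determine the others. ∎

For a false subspace $W$ and $I\subseteq[K]$, put
$$\rho(I)=\dim(W+\langle A_I\rangle)-\dim W .$$
This function is monotone and submodular. It satisfies $\rho(S)\ge1$ for every support $S$, and
$$\rho(I)\ge(|I|-s)\alpha\quad\text{whenever }|I|\le2s. \tag{2}$$
Applying Lemma 1 to each column of $t$ gives
$$\Pr_{t\in\mathcal T^{s\alpha\times\beta}}\big[\langle A_St\rangle\subseteq W\big]\le q^{-\beta\rho(S)}. \tag{3}$$

*Lemma 2:* For a false $W$ and each integer $p\ge0$, at most $((s+1)(K+1))^p$ supports satisfy $\lfloor\rho(S)/h\rfloor=p$.

*Proof.* For $p\ge s$, use $\binom Ks\le K^s$. Let $p<s$, and let $S$ be such a support. Starting from the empty set, add elements of $S$ that raise $\rho$ by at least $h$, for as long as possible. The resulting set $J$ has $|J|\le p$, and $S$ is contained in
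$$\bar J=\{i\in[K]:\ \rho(J\cup\{i\})-\rho(J)\le h-1\}.$$

Suppose $\bar J$ has $p+1$ elements outside $S$. Adding them to $S$ gives a set $I$ of size $s+p+1\le2s$. By (2) and submodularity,
$$(p+1)\alpha\le\rho(I)\le\rho(S)+(p+1)(h-1)<(p+1)(2h-1).$$
This contradicts $2h-1\le\alpha$. Hence $|\bar J|\le s+p$.

There are at most $(K+1)^p$ choices of $J$, and for each of them at most $\binom{s+p}p\le(s+1)^p$ choices of $S$. ∎

The next lemma uses the monomial device of real interference alignment [9].

*Lemma 3:* For every alphabet and every $\eta>0$, there are arbitrarily large finite sets $\Gamma\subset\mathbb R$ for which the set $\Lambda$ of Proposition 2 satisfies $|\Lambda|\le|\Gamma|^{1+\eta}$.

*Proof.* Let $R_\nu$ be the additive group generated by the products of at most $\nu$ letters, including the empty product. It is free abelian of some rank $r_\nu$, with $1\le r_\nu\le(\nu+1)^q$. This growth is polynomial, so $r_{\nu+1}<(1+\eta)r_\nu$ for some $\nu$.

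Let $\Gamma$ consist of the elements of $R_\nu$ whose coordinates in a fixed basis lie in $[M]$. Then $|\Gamma|=M^{r_\nu}$. The elements of $\Lambda$ belong to $R_{\nu+1}$ and have coordinates $O(M)$ in a fixed basis of that group. So $|\Lambda|=O(M^{r_{\nu+1}})$, and any large $M$ will do. ∎

Coverings of an integer box by subspaces are studied in [10, 11]. We need a version in which the subspaces are spanned by vectors from one small set.

*Lemma 4:* Fix integers $d>k>\beta$. For every $Q\ge1$ there is a set $\mathcal V\subset\mathbb R^d$ of size $O(Q^{\beta(d-k)/k})$ such that every integer $d\times\beta$ matrix with entries in $[0,Q]$ has its columns in the span of $k+2\beta$ vectors of $\mathcal V$.

*Proof.* Choose a prime $p$ with $Q<p=O(Q)$, large enough that
$$m=\lceil(2dp^\beta)^{1/k}\rceil\le p .$$
For a matrix $X$, let $X'$ denote its top $k$ rows. Call $X\in\mathbb F_p^{d\times\beta}$ *good* if each of its other rows equals $wX'$ for some row vector $w\in[m]^k$.

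Take $X$ uniformly at random and fix one of its lower rows $x$. The vectors $x-wX'$, for $w\in[m]^k$, are uniform and pairwise independent. The number of them that vanish has mean $m^k/p^\beta\ge2d$ and variance at most its mean. By Chebyshev's inequality, none vanishes with probability at most $1/(2d)$. Thus at least half of all matrices are good.

Choose $\lfloor d\beta\log_2p\rfloor+1$ random matrices $Z$ with entries in $\{0,\dots,p-1\}$. A union bound shows that, for some such choice, every $Y$ has $Y-Z$ good modulo $p$ for at least one $Z$.

For that $Z$, put $X=Y-Z$ over the integers. Then
$$Y=Z+HX'+pU .$$
Here $H$ has top block $I_k$ and its other rows lie in $[m]^k$. The integer matrix $U$ has zero top block, and its entries have absolute value at most $km+1$. The $k+2\beta$ columns of $Z$, $H$ and $U$ span those of $Y$. As $Y$ varies, these columns range over $O(\log p+m^{d-k})$ vectors, which is the claimed bound. ∎

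*Proof of the quantized block ACS theorem:*

**Part (a).** Suppose that
$$z=(s+1)(K+1)\,q^{-\beta h}<\tfrac13,$$
and take $\mathcal G=\mathcal T^{s\alpha\times\beta}$. Let $W$ be false. By Lemma 2, at most one support has $\rho(S)<h$. By (3), it contributes at most $q^{-\beta}\le\frac12$ to the load. For $p\ge1$, the supports with $\lfloor\rho(S)/h\rfloor=p$ contribute at most $z^p$. Hence
$$\ell(W)\le\tfrac12+\sum_{p\ge1}z^p<1,$$
and Proposition 1 applies.

**Part (b).** Take $v_i=(1,i,\dots,i^{2s-1})^T$ and $A_i=v_i\otimes I_\alpha$. Any $2s$ blocks are independent. Put $e=\lfloor\alpha/2\rfloor-s\beta\ge0$, and let $E\subset\mathbb R^\alpha$ be spanned by the first $e$ coordinate vectors. Split $\mathbb R^{2s}$ into planes $V_1\oplus\dots\oplus V_s$.

Let $\tau$ range over the $\alpha\times\beta$ matrices whose first $e$ rows are zero and whose other entries lie in $\mathcal T$. For each $l\in[s]$ and each $\tau$, choose a rival block spanning
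$$V_l\otimes E+\mathbb R^{2s}\otimes\langle\tau\rangle .$$
This is possible because the space has dimension at most $2e+2s\beta\le\alpha$.

A sample has the form $\sum_{l=1}^sv_{i_l}\otimes t_l$. Let $\tau_l$ be $t_l$ with its first $e$ rows set to zero. The sample lies in
$$\mathbb R^{2s}\otimes E+\sum_{l=1}^s\mathbb R^{2s}\otimes\langle\tau_l\rangle,$$
which is spanned by the $s$ rival blocks indexed by $(l,\tau_l)$. There are $s\,q^{\beta(\alpha-e)}=s\,q^{\beta(h+s\beta)}$ rival blocks. For any larger $K$, padding with zero blocks contradicts (1).

**Part (c).** First let $\alpha\ge2$ and $3\beta\le s(\alpha-1)+2$. This implies $\beta\le s(\alpha-1)$. Let $d$ be a multiple of $s$. List the positions of a $d\times\beta$ matrix column by column, and cut the list into $s$ runs of length $\beta d/s$. Cut the runs again at the ends of the columns. This leaves at most $s+\beta-1$ segments, and each run contains at most $\lceil\beta/s\rceil+1\le\alpha$ of them.

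To each segment attach the set of vectors in $\mathbb R^d$ that have entries in $\Lambda$ on the rows of the segment and vanish elsewhere. Group these sets by runs. They satisfy the spanning hypothesis of Proposition 2, with
$$N=s|\Lambda|^{\beta d/s},\qquad c+1\ge s(\alpha-1)-\beta+2\ge2\beta .$$
Since $2\beta/(2s-1)>\beta/s$, we can fix $d$ large and $\eta$ small so that $(1+\eta)\beta d/s<y$. For a large $\Gamma$ from Lemma 3 we then have
$$\max(N+1,2s)\le4^{-\alpha-1}|\Gamma|^y,$$
and Proposition 2 applies.

When $\beta=1$ we have $c=s(\alpha-1)$. Take the largest $K$ allowed by Proposition 2. As $d$ grows and $\eta$ shrinks, the resulting bound on $\log N/\log K$ approaches
$$\frac{2s-1}{s\,(s(\alpha-1)+1)}<\frac2{s(\alpha-1)+1}.$$
This proves the compression stated in Section 1.

Now let $\alpha=1$ and $8\beta\le s+2$. Take $d$ divisible by 4, cut each column into four equal segments, and give each segment its own group. Then $c=s-4\beta\ge0$ and $N\le s|\Lambda|^{d/4}$. The hypothesis gives $(c+1)/(2s-1)>1/4$, so the same argument applies.

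**Part (d).** For large $s$, put
$$c=\lceil s^{2/3}\rceil,\qquad d=2s\alpha+c,\qquad k=s\alpha-c-2\beta,\qquad x=\frac{\alpha\beta(d-k)}k .$$
As $s\to\infty$, we have $x\to\alpha\beta$ and $y=c(c+1)/(2s-1)\to\infty$. Fix $s$ so large that $k>\beta$, $y>x$ and $xy/(y-x)\le\alpha\beta+\varepsilon$.

Take $\Gamma=[M]$, so that $\Lambda$ consists of integers in $[0,s\alpha qM]$. In Proposition 2, let all $s\alpha-c=k+2\beta$ sets equal the set $\mathcal V$ of Lemma 4. Then $N\le s|\mathcal V|^\alpha$, so
$$K:=\max(N+1,2s)\le C_1(qM)^x$$
with $C_1$ independent of $q$ and $M$. The condition $K\le4^{-\alpha-1}M^y$ holds for some $M=O(q^{x/(y-x)})$. Hence $K^*(\{1,\dots,q\})=O(q^{xy/(y-x)})$.

**Part (e).** Deleting columns turns the $\mathcal T$-codes of one width into all $\mathcal T$-codes of a smaller width. We may therefore assume $s\alpha/2<\beta\le s\alpha$.

Let $\mathcal G$ consist of the matrices $t$ for which every submatrix formed by a nonempty set of the $s$ blocks has full rank. Apply Lemma 1 row by row: a random square matrix over $\mathcal T$ is singular with probability less than $\sum_{j\ge1}q^{-j}=1/(q-1)$. The fraction of matrices outside $\mathcal G$ is thus less than $(2^s-1)/(q-1)<1/4$.

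Fix a false $W$. Let $S_0,S_1,\dots$ be the supports for which $W$ contains a sample with $t\in\mathcal G$, and put $p=\lfloor(s\alpha-\beta)/\alpha\rfloor$. Note that $2p<s$ and $p\le\beta-1$.

*Claim:* The union of the $S_j$ has at most $s+p$ elements.

*Proof.* Consider any list of these supports whose union has at most $2s$ elements. Suppose that its $j$-th member after the first brings $p_j$ new indices. All the blocks involved are independent, so we can project onto the new blocks along the old ones. This kills the earlier samples and leaves the $j$-th sample with rank $\min(\beta,p_j\alpha)$. Therefore
$$s\alpha\ge\dim W\ge\beta+\sum_j\min(\beta,p_j\alpha).$$
Since $s\alpha-\beta<\beta$, each minimum equals $p_j\alpha$, and $\sum_jp_j\le p$. So such a union in fact has at most $s+p$ elements.

Applied to pairs, this gives $|S_j\setminus S_0|\le p$ for all $j$. Now add the supports one at a time, starting from $S_0$. If the union so far has at most $s+p$ elements, the next union has at most $s+2p\le2s$, and therefore again at most $s+p$. ∎

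There are consequently at most $\binom{s+p}p\le(s+1)^p\le q^{\beta-1}$ such supports. By (3),
$$\ell(W)\le\tfrac43\,q^{\beta-1}q^{-\beta}<1,$$
and Proposition 1 applies.

**Part (f).** Rescale the alphabet so that its letters have absolute value in $[1,2]$, and take $\mathcal G=\mathcal T^{s\alpha\times\beta}$. Fix a false $W$. Call $S$ *hit* if $W$ contains a sample with support $S$, and let $y_S\in W$ be the first column of one such sample.

The RIP gives $\|y_S\|\le\sqrt{8s\alpha}$. For distinct hit supports it also gives $\|y_S-y_{S'}\|\ge\sqrt{\alpha(1-\delta)}$. By comparing volumes, a space of dimension $m$ holds at most $L^m$ points with these two properties, where
$$L=7\sqrt{s/(1-\delta)}.$$

We count the hit supports with $\rho(S)=r$. If $r>s\alpha/4$, there are at most $L^{s\alpha}\le L^{4r}$ of them.

If $r\le s\alpha/4$, fix one of them, $S_0$. For any other, (2) gives
$$\alpha|S\setminus S_0|\le\rho(S\cup S_0)\le2r,$$
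so $|S\setminus S_0|\le s/2$. Project orthogonally onto $\langle A_{S_0}\rangle^\perp$. The image of $W$ has dimension $\dim W+r-s\alpha\le r$.

Suppose that $S,S'$ are two of the supports being counted and $S\setminus S_0\ne S'\setminus S_0$. Since $|S\cup S'\cup S_0|\le2s$, the RIP shows that the images of $y_S$ and $y_{S'}$ are still at least $\sqrt{\alpha(1-\delta)}$ apart. Hence $S\setminus S_0$ takes at most $L^r$ values. Each value extends to a support $S$ in at most $s^{2r}$ ways.

In both cases the count is at most $\big(2401\,s^3/(1-\delta)^2\big)^r$. By (3),
$$\ell(W)\le\sum_{r\ge1}\Big(\frac{2401}{5000}\Big)^r<1 .$$
Proposition 1 gives (f), and the theorem is proved. ∎
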